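\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{makecell}
\usepackage[round]{natbib}
\usepackage{times}

\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \w {\mathbf{w}}
\def \e {\mathbf{e}}
\def \g {\mathbf{g}}
\def \h {\mathbf{h}}
\def \s {\mathbf{s}}
\def \vv {\mathbf{v}}
\def \uu {\mathbf{u}}
\def \ba {\mathbf{a}}
\def \bb {\mathbf{b}}
\def \bc {\mathbf{c}}
\def \one {\mathbf{1}}
\def \ze {\mathbf{0}}
\def \R {\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\OPT}{OPT}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Accelerated Diffusion Load Balancing without Negative Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

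\begin{document}
\maketitle

\begin{abstract}
We study diffusion load balancing, in which $n$ processors equalize their loads by shipping load to their neighbors. To shrink the imbalance by a factor $\epsilon$, first-order diffusion takes $O(\rho^{-1}\log(1/\epsilon))$ rounds, where $\rho$ is the spectral gap, and second-order diffusion takes only $O(\rho^{-1/2}\log(1/\epsilon))$ rounds. However, the latter may ask a processor to ship more than it holds. The known guarantee against such \emph{negative load} needs an initial load of order $\rho^{-1/2}\sqrt{n}\Delta$ at every processor, where $\Delta$ is the largest initial deviation from the average. We remove this requirement entirely, by giving a deterministic diffusion algorithm that takes $O(\rho^{-1/2}\log(1/\epsilon))$ rounds from any nonnegative initial load. It adapts the blocked accelerated gossip of decentralized online learning: each block plans a flow, ships it in equal installments, and cancels whatever a processor cannot afford. The same algorithm keeps the imbalance at $O(\rho^{-1/2}G)$ under adversarial load changes of size $G$ per round. We show that both bounds are optimal in the worst case, and that neither linear schemes nor scheduling of the minimum-cost flow can attain the accelerated rate. For indivisible tokens, a variant reaches discrepancy $O(d)$ in $O(\rho^{-1/2}\log(Kn))$ rounds, where $d$ is the maximum degree and $K$ is the initial discrepancy. We also prove that unmodified second-order diffusion needs an initial load of $\Theta(\sqrt n\Delta)$ in the worst case.
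\end{abstract}

\section{Introduction}
Diffusion \citep{Cybenko89,Boillat90} is a basic method for balancing work in a network without global coordination. The processors are the nodes of a connected undirected graph $\mathcal{G}=([n],E)$, and node $i$ starts with a load $x_i(0)\geq 0$. In round $t$, each node $i$ may send a number to its neighbors, and then ships an amount $s_{ij}(t)\geq0$ to each neighbor $j$. The loads become
\[
x_i(t)=x_i(t-1)-\sum_j s_{ij}(t)+\sum_j s_{ji}(t)+a_i(t)
\]
where $a_i(t)$ accounts for jobs that arrive or finish, and is zero in the static problem. An algorithm is \emph{feasible} if no node ever ships more than it holds, i.e.,
\begin{equation}
\label{feasible}
\sum_j s_{ij}(t)\leq x_i(t-1).
\end{equation}
The goal is to reduce the imbalance $D(t)=\|\x(t)-\mu(t)\one\|_2$, where $\mu(t)$ is the average load.

The first-order scheme (FOS) realizes $\x(t)=P\x(t-1)$ for a diffusion matrix $P$ with spectral gap $\rho$. It is always feasible, and reaches $D(t)\leq\epsilon D(0)$ in $O(\rho^{-1}\log(1/\epsilon))$ rounds. By adding momentum, the second-order scheme (SOS) of \citet{MGS98} needs only $O(\rho^{-1/2}\log(1/\epsilon))$ rounds, which replaces $n^2$ by $n$ on a cycle. However, SOS can violate \eqref{feasible}, and this is known as the problem of \emph{negative load}. \citet{ABEK15} prove that it does not occur if every node starts with a load of order $\rho^{-1/2}\sqrt n\Delta$, where $\Delta=\|\x(0)-\mu(0)\one\|_\infty$. They ask for improvements of this bound, and note that different techniques are needed. Their condition only covers systems that are already almost balanced in relative terms. In particular, it fails as soon as one node is idle. To our knowledge, it has remained open whether any feasible diffusion algorithm attains the accelerated rate from arbitrary initial loads.

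This paper shows that the answer is yes. Our starting point is the work of \citet{Wan24} on decentralized online convex optimization. There, accelerated gossip, which is the recursion behind SOS, also exceeds a per-round budget, namely the number of communications. They group the rounds into blocks of about $\rho^{-1/2}$ rounds, act only on the output at the end of a block, and spread the expense evenly over the block. We apply this idea to the budget \eqref{feasible}. Each block runs accelerated gossip on numbers to plan a balancing flow, and then ships this flow in $\Theta(\rho^{-1/2})$ equal installments. A node that cannot afford an installment ships what it has, and the rest is canceled. Although such shortfalls propagate through the network, we prove that every block still halves the imbalance. The algorithm also tolerates adversarial arrivals and departures, and in the static problem its migration cost is within a factor $O(\sqrt{\log(2/\rho)})$ of the minimum.

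We complement these guarantees with matching lower bounds, which hold even for centralized algorithms. We further show that the two classical approaches cannot give our result. Feasible linear schemes need $\Omega(\rho^{-1})$ rounds, and shipping along the minimum-cost flow can take $\Omega(n^{1/3})$ rounds when $\rho$ is a constant. For SOS itself, we reduce the sufficient initial load to $O(\sqrt n\Delta)$ and prove that this is tight. Finally, we extend our algorithm to indivisible tokens. Table \ref{tab1} summarizes the results.

\begin{table}[t]
\centering
\caption{Guarantees for feasible diffusion algorithms. The first three rows allow arbitrary nonnegative initial loads. The lower bounds are worst-case bounds over networks.}
\label{tab1}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Quantity & Previous & This work & Lower bound\\
\hline
Rounds, divisible load & \makecell{$O(\rho^{-1}\log(1/\epsilon))$\\FOS} & \makecell{$O(\rho^{-1/2}\log(1/\epsilon))$\\Corollary \ref{cor-static}} & \makecell{$\Omega(\rho^{-1/2}\log(1/\epsilon))$\\Theorem \ref{thm-low-static}}\\
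\hline
\makecell{Imbalance under\\changes of size $G$} & \makecell{$O(\rho^{-1}G)$\\FOS} & \makecell{$O(\rho^{-1/2}G)$\\Corollary \ref{cor-online}} & \makecell{$\Omega(\rho^{-1/2}G)$\\Theorem \ref{thm-low-online}}\\
\hline
Rounds, tokens & \makecell{$O(\rho^{-1}\log(Kn))$\\Section \ref{sec-rel-token}} & \makecell{$O(\rho^{-1/2}\log(Kn))$\\Corollary \ref{cor-token}} & \makecell{$\Omega(\rho^{-1/2}\log(Kn))$\\Theorem \ref{thm-low-static}}\\
\hline
\makecell{Initial load that\\makes SOS feasible} & \makecell{$O(\rho^{-1/2}\sqrt n\Delta)$\\\citet{ABEK15}} & \makecell{$O(\sqrt n\Delta)$\\Theorem \ref{thm-sos}} & \makecell{$\Omega(\sqrt n\Delta)$\\Theorem \ref{thm-linear}}\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
We first discuss divisible load, and then indivisible tokens and changing loads.

\subsection{Divisible Load}
After FOS \citep{Cybenko89,Boillat90} and SOS \citep{MGS98}, further accelerated schemes were derived from Chebyshev and other polynomials \citep{HB99,DFM99}. Three remedies for their negative load have been considered. First, \citet{MGS98} let nodes record debts, and evaluate this variant experimentally. Second, \citet{DFM99} use the iteration only to compute the minimum-cost balancing flow, and move the load along this flow in a separate scheduling phase. The spectral gap controls the first phase but, as Theorem \ref{thm-schedule} shows, not the second. Third, \citet{ABEK15} assume the large initial load mentioned above. They also treat processors with different speeds, whereas our processors are identical.

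\subsection{Indivisible Tokens and Changing Loads}
\label{sec-rel-token}
For tokens, the usual measure is the \emph{discrepancy} $\max_ix_i-\min_ix_i$. Let $K\geq1$ be its initial value, and let $d$ be the maximum degree. \citet{RSW98} show that rounded FOS reaches discrepancy $O(d\rho^{-1}\log n)$ in $O(\rho^{-1}\log(Kn))$ rounds. Later work lowers the discrepancy on the same time scale, both deterministically \citep{FGS12,BKKMU15} and by randomized rounding along matchings, which reaches a constant \citep{SS12,BEF26}. \citet{ABS12} imitate the cumulative flow of a continuous process, and bring the maximum load within $O(d)$ of the average. Their reduction assumes that the continuous process has no negative load, so it does not accelerate balancing from arbitrary initial loads. Load that arrives over time has been studied for first-order processes by \citet{BFM08} and \citet{BHHKR23}, among others.

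\paragraph{Discussions} The blocking mechanism is due to \citet{Wan24}, who build on the accelerated gossip of \citet{LM11}. Their gossiped quantities are gradients, which have no sign constraint. Scaling down outgoing fluxes to preserve positivity is familiar from numerical transport schemes \citep{Zalesak79}. Our contribution is to prove that the combination keeps the accelerated rate on every graph. Lifted Markov chains \citep{CLP99} offer another nonnegative form of acceleration, but they are limited by conductance, as are more general local linear dynamics \citep{AST18}. Theorem \ref{thm-linear} adapts this bottleneck argument.

Outside the diffusion framework, nodes with identifiers can build a spanning tree and balance in a number of rounds proportional to the diameter. This needs global structure and concentrates the traffic. On a bounded-degree expander, every spanning tree has an edge that separates two parts of linear size. Placing unit loads on one part forces a migration cost of $\Omega(n)$, in the sense of Section \ref{sec-prelim}, while the minimum is $O(\sqrt n)$. Our algorithms use no identifiers, randomness, or routing structure.

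\section{Preliminaries}
\label{sec-prelim}
This section states our assumptions, fixes the notation for flows, and recalls accelerated gossip.
\begin{assum}
\label{assum-P}
The matrix $P\in\R^{n\times n}$ is symmetric, doubly stochastic, and positive semidefinite. For $i\neq j$, we have $P_{ij}>0$ exactly when $\{i,j\}\in E$. Its second largest eigenvalue is $1-\rho<1$.
\end{assum}
\begin{assum}
\label{assum-load}
The initial load is nonnegative. The changes $\ba(t)$ may be chosen adaptively after the shipments of round $t$, subject to $\x(t)\geq\ze$ and $\|\ba(t)\|_2\leq G$.
\end{assum}
The static problem is the case $G=0$. Positive semidefiniteness can be enforced by replacing $P$ with $(I+P)/2$. As in SOS, each node knows its row of $P$ and the value of $\rho$. Our upper bounds remain valid if $\rho$ is replaced throughout by a positive lower bound on it.

A \emph{flow} $f$ assigns numbers $f_{ij}=-f_{ji}$ to the edges. For flows $f,f'$ and $\phi\in\R^n$, define
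\[
(\dv f)_i=\sum_jf_{ij},\qquad(\nabla\phi)_{ij}=P_{ij}(\phi_i-\phi_j),\qquad\langle f,f'\rangle_P=\sum_{\{i,j\}\in E}\frac{f_{ij}f'_{ij}}{P_{ij}}.
\]
Let $\Lambda=I-P$, let $\Lambda^\dagger$ be its pseudoinverse, and write $u^+=\max\{u,0\}$. Then $\dv\nabla\phi=\Lambda\phi$ and $\langle\nabla\phi,f\rangle_P=\langle\phi,\dv f\rangle$. Applying the Cauchy--Schwarz inequality with $\phi=\Lambda^\dagger\dv f$ gives
\begin{equation}
\label{thomson}
(\dv f)^\top\Lambda^\dagger(\dv f)\leq\|f\|_P^2
\end{equation}
with equality if $f$ is of the form $\nabla\phi$. So for $\e=\x(0)-\mu(0)\one$, the \emph{minimum-cost balancing flow} is $f^\ast=\nabla\Lambda^\dagger\e$, and its cost is $\OPT=\|f^\ast\|_P=(\e^\top\Lambda^\dagger\e)^{1/2}$. The \emph{migration cost} of an algorithm is $(\sum_{\{i,j\}\in E}S_{ij}^2/P_{ij})^{1/2}$, where $S_{ij}=\sum_t(s_{ij}(t)+s_{ji}(t))$ counts all traffic without cancellation. We will also use the following consequence of the Cauchy--Schwarz inequality and $\sum_jP_{ij}=1$:
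\begin{equation}
\label{outflow}
\sum_i\Big(\sum_jf_{ij}^+\Big)^2\leq\sum_i\sum_{j:\{i,j\}\in E}\frac{(f_{ij}^+)^2}{P_{ij}}=\|f\|_P^2.
\end{equation}

Next, we write accelerated gossip \citep{MGS98,LM11} in terms of cumulative flows. Given $\w\in\R^n$, set $f^0=f^{-1}=0$, and for $k\geq0$ let
\begin{equation}
\label{gossip}
\z^k=\w-\dv f^k,\qquad f^{k+1}=(1+\theta)(f^k+\nabla\z^k)-\theta f^{k-1}.
\end{equation}
One step only requires node $i$ to send $z_i^k$ to its neighbors. Taking divergences shows that $\z^{k+1}=(1+\theta)P\z^k-\theta\z^{k-1}$ with $\z^0=\z^{-1}=\w$. Hence $\z^k=p_k(P)\w$, where
\begin{equation}
\label{poly}
p_{k+1}(\lambda)=(1+\theta)\lambda p_k(\lambda)-\theta p_{k-1}(\lambda)
\end{equation}
and $p_0=p_{-1}=1$. Throughout, we use the parameters
\begin{equation}
\label{params}
\gamma=\sqrt{\rho/2},\qquad\theta=\frac{1-\gamma}{1+\gamma},\qquad L=\left\lceil\frac{13}{\sqrt\rho}\right\rceil.
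\end{equation}
The following estimate is of a standard type, and we prove it to fix the constants.
\begin{lem}
\label{lem-gossip}
For all $k\geq0$, we have $p_k(1)=1$, and $|p_k(\lambda)|\leq2e^{-\gamma k}$ for $\lambda\in[0,1-\rho]$.
\end{lem}

\section{Main Results}
We begin with our algorithm for divisible load. The lower bounds and the variant for tokens follow.

\subsection{A Feasible Algorithm with the Accelerated Rate}
To motivate the algorithm, consider a load $\w$ with average $\mu$ and imbalance $D$. After $L$ steps of \eqref{gossip}, the nodes know a flow $f^L$ that would balance $\w$ almost perfectly. It cannot be shipped at once, because it may route far more through a node than the node holds. Indeed, $\|f^L\|_P$ can be of order $\rho^{-1/2}D$.

The useful fact is that this factor $\rho^{-1/2}$ is also the order of $L$. If we ship $f^L$ in $L$ equal installments, the time only doubles, while each installment has size about $D/13$ at most. Moreover, if all installments were paid, the load would move along the segment from $\w$ to nearly $\mu\one$, without the oscillations of $\z^k$. Empty nodes still cannot pay, so we let each node ship as much of its installment as it can, and drop the remainder. The next block plans afresh from the actual load. We call the result accelerated diffusion with clipped transfers (ADCT), and give it in Algorithm \ref{alg1}. It is feasible by construction, and each block has $2L$ rounds.

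\begin{algorithm}[t]
\caption{ADCT, as run by node $i$}
\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta$, $L$
\FOR{each block $m=0,1,2,\dots$}
\STATE Let $w_i$ be the current load, and set $f_{ij}^0=f_{ij}^{-1}=0$ for each neighbor $j$
\FOR{each planning round $k=0,\dots,L-1$}
\STATE Send the number $z_i^k=w_i-\sum_jf_{ij}^k$ to the neighbors, and ship nothing
\STATE Set $f_{ij}^{k+1}=(1+\theta)(f_{ij}^k+P_{ij}(z_i^k-z_j^k))-\theta f_{ij}^{k-1}$ for each neighbor $j$
\ENDFOR
\STATE Set the installments $q_{ij}=(f_{ij}^L)^+/L$ and their sum $b_i=\sum_jq_{ij}$
\FOR{each shipping round $k=1,\dots,L$}
\STATE If $b_i>0$, ship $\min\{1,x_i/b_i\}\,q_{ij}$ to each neighbor $j$, where $x_i$ is the current load
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our first lemma says that the plan is accurate and that its installments are small.
\begin{lem}
\label{lem-plan}
Let $\eta=3\cdot10^{-4}$, let $\w\in\R^n$ have average $\mu$, and let $\e=\w-\mu\one$. Under Assumption \ref{assum-P}, the iteration \eqref{gossip} with the parameters \eqref{params} and $b_i=\sum_j(f_{ij}^L)^+/L$ satisfies
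\[
\|\z^L-\mu\one\|_2\leq\eta\|\e\|_2,\qquad\|f^L\|_P\leq\frac{1+\eta}{\sqrt\rho}\|\e\|_2,\qquad\|\bb\|_2\leq0.077\|\e\|_2.
\]
\end{lem}
The main difficulty is that a shortfall at one node causes further shortfalls downstream. We control all of them at once by comparing with a system in which each node is lent enough load never to run short. This yields the following guarantee.
\begin{thm}
\label{thm-main}
Let $B_m=\max\{2^{-m}D(0),4000LG\}$. Under Assumptions \ref{assum-P} and \ref{assum-load}, Algorithm \ref{alg1} with the parameters \eqref{params} ensures, for all integers $m,t\geq0$,
\[
D(2Lm)\leq B_m\qquad\text{and}\qquad D(t)\leq2B_{\lfloor t/(2L)\rfloor}.
\]
\end{thm}
Setting $G=0$ or $D(0)=0$ immediately gives two corollaries.
\begin{cor}
\label{cor-static}
In the static problem, from any nonnegative initial load and for any $\epsilon\in(0,1)$, Algorithm \ref{alg1} ensures $D(t)\leq\epsilon D(0)$ for all $t\geq2\lceil13/\sqrt\rho\rceil\lceil\log_2(2/\epsilon)\rceil$.
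\end{cor}
\begin{cor}
\label{cor-online}
From a balanced initial load, which may be zero, Algorithm \ref{alg1} ensures $D(t)\leq8000\lceil13/\sqrt\rho\rceil G$ for all $t$.
\end{cor}
Corollary \ref{cor-static} matches the rate of SOS up to an absolute constant, with no extra factor of $\log n$. By Corollary \ref{cor-online}, if each load changes by at most one unit per round, the root-mean-square deviation stays at $O(\rho^{-1/2})$ forever. The repeated planning also causes little extra traffic.
\begin{thm}
\label{thm-cost}
In the static problem, the migration cost of Algorithm \ref{alg1} over all rounds is at most
\[
1.001\left(2+\sqrt{\lceil\log_2\rho^{-1/2}\rceil}\right)\OPT.
\]
\end{thm}

\subsection{Lower Bounds}
A feasible algorithm moves load by at most one edge per round. As in the delay argument that \citet{Wan24} use on the cycle, relating distances to the spectral gap gives lower bounds. Below, a network means a graph together with a matrix satisfying Assumption \ref{assum-P}.
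\begin{thm}
\label{thm-low-static}
For every integer $k\geq2$, there are arbitrarily large networks with $d=3$ and $\rho=\Theta(k^{-2})$, and an initial load, on which every feasible algorithm needs $\Omega(\rho^{-1/2}\log(1/\epsilon))$ rounds to reach $D(t)\leq\epsilon D(0)$ for $\epsilon=1/(2\sqrt n)$. For tokens with $K=n^2$, it needs $\Omega(\rho^{-1/2}\log(Kn))$ rounds to reach a discrepancy below $n$. All hidden constants are absolute.
\end{thm}
\begin{thm}
\label{thm-low-online}
For every $n$ divisible by $8$, there are a network with $\rho=\Theta(n^{-2})$ and arrivals satisfying Assumption \ref{assum-load} such that every feasible algorithm started from zero load has $D(n/8)\geq G/(16\sqrt\rho)$.
\end{thm}
Thus, neither corollary can be improved in general by more than a constant factor. We next show that the earlier approaches cannot give Corollary \ref{cor-static}. Call a scheme \emph{linear} if $\x(t)=M_t\x(0)$ for matrices $M_t$ that do not depend on the load and satisfy $M_t\one=\one$. This includes FOS, SOS, and all polynomial schemes.
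\begin{thm}
\label{thm-linear}
For every even $n\geq4$, there are a network with $1/(4n)\leq\rho\leq1/n$ and a vector $\s\in\{-1,1\}^n$ with zero sum such that the following holds for all $\mu\geq\Delta>0$. A linear scheme that is feasible on both initial loads $\mu\one\pm\Delta\s$ needs at least $n\Delta/(8\mu)$ rounds to halve their imbalance.
\end{thm}
Taking $\mu=\Delta$, a linear scheme that is feasible on all nonnegative loads needs $1/(32\rho)$ rounds. Moreover, a linear scheme that halves the imbalance in $O(\rho^{-1/2})$ rounds, as optimally tuned SOS does, needs $\mu=\Omega(\sqrt n\Delta)$. Appendix \ref{app-sos} shows that this much load also suffices for SOS.
\begin{thm}
\label{thm-schedule}
There are arbitrarily large networks with $\rho\geq1/24$, and an initial load, such that every feasible algorithm that ships from $i$ to $j$ only when $f^\ast_{ij}>0$ needs $\Omega(n^{1/3})$ rounds to reach $D(t)\leq D(0)/(2n)$.
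\end{thm}
\begin{remark}
On the instances of Theorem \ref{thm-schedule}, ADCT takes $O(\log n)$ rounds. The last two theorems explain its two unusual features. Clipping supplies the nonlinearity that Theorem \ref{thm-linear} requires. Canceling the unpaid part of a plan lets the load leave the routes of $f^\ast$, as Theorem \ref{thm-schedule} requires.
\end{remark}

\subsection{A Variant of Our Algorithm for Indivisible Tokens}
We now consider the static problem with integer loads and shipments. Following \citet{FGS12} and \citet{ABS12}, each edge remembers its rounding error. These errors form a flow $r$ with $|r_{ij}|\leq1/2$, and each block plans for the corrected load $\w=\x-\dv r$. Rounding errors are therefore carried over to the next block, while shortfalls are still canceled. Algorithm \ref{alg2} gives the details.

\begin{algorithm}[t]
\caption{ADCT for tokens, as run by node $i$}
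\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta$, $L$
\STATE \textbf{Initialization:} set $r_{ij}=0$ for each neighbor $j$
\FOR{each block $m=0,1,2,\dots$}
\STATE Set $w_i=x_i-\sum_jr_{ij}$, and run the $L$ planning rounds of Algorithm \ref{alg1} from $f^0=f^{-1}=0$
\STATE Let $F_{ij}$ be the integer nearest to $f_{ij}^L+r_{ij}$, with ties broken toward zero
\STATE Replace $r_{ij}$ by $f_{ij}^L+r_{ij}-F_{ij}$
\FOR{each shipping round $k=1,\dots,L$}
\STATE Set $q_{ij}^k=\lfloor kF_{ij}^+/L\rfloor-\lfloor(k-1)F_{ij}^+/L\rfloor$ for each neighbor $j$
\STATE Fill these installments in any order, until all are paid or no token is left
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm-token}
Suppose Assumption \ref{assum-P} holds and the average number of tokens is at least $200d$. After any number $m>\log_2(2K\sqrt n)$ of blocks, Algorithm \ref{alg2} with the parameters \eqref{params} has discrepancy at most $d$.
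\end{thm}
The hypothesis only concerns the average, so all tokens may start at one node. A smaller average can be handled with dummy tokens, a device also used by \citet{ABS12}.
\begin{cor}
\label{cor-token}
Suppose Assumption \ref{assum-P} holds and the nodes know $n$, $d$, and $K$. From any initial placement of tokens, a deterministic feasible algorithm reaches discrepancy at most $402d$ in $O(\rho^{-1/2}\log(Kn))$ rounds.
\end{cor}
On graphs of bounded degree, this gives constant discrepancy, with $\rho^{-1/2}$ in place of the factor $\rho^{-1}$ in the results of Section \ref{sec-rel-token}. For large $d$, the randomized algorithms there reach a smaller discrepancy.

\section{Theoretical Analysis}
This section proves the results in the order in which they were stated. Inequalities between vectors are entrywise.

\subsection{Proof of Lemma \ref{lem-gossip}}
The identity $p_k(1)=1$ follows from \eqref{poly}. Fix $\lambda\in[0,1-\rho]$, write $p_k=p_k(\lambda)$, and let
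\[
Q_k=p_k^2-(1+\theta)\lambda p_kp_{k-1}+\theta p_{k-1}^2.
\]
By \eqref{poly}, we have $Q_{k+1}=\theta(p_k^2-p_{k+1}p_{k-1})=\theta Q_k$. Also, $Q_0=(1+\theta)(1-\lambda)\leq2(1-\lambda)$. Minimizing over $p_{k-1}$ and using $4\theta/(1+\theta)^2=1-\gamma^2$, we get
\[
Q_k\geq\Big(1-\frac{\lambda^2}{1-\gamma^2}\Big)p_k^2\geq(1-\gamma^2-\lambda^2)p_k^2\geq\frac{1-\lambda}{2}p_k^2
\]
where we used $\lambda^2\leq\lambda$ and $\gamma^2\leq(1-\lambda)/2$. Therefore, $p_k^2\leq4\theta^k\leq4e^{-2\gamma k}$.

\subsection{Proof of Lemma \ref{lem-plan}}
Since $2e^{-\gamma L}\leq2e^{-13/\sqrt2}<\eta$ and $\z^L-\mu\one=p_L(P)\e$, the first claim follows from Lemma \ref{lem-gossip}. By induction on \eqref{gossip}, $f^L=\nabla\phi$ for some $\phi$, and then $\Lambda\phi=\w-\z^L=(I-p_L(P))\e$. Because $\nabla\one=0$, we obtain
\begin{equation}
\label{matrixM}
f^L=\nabla M\e,\qquad\text{where } M=\Lambda^\dagger(I-p_L(P))\text{ satisfies }0\preceq M\preceq(1+\eta)\Lambda^\dagger.
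\end{equation}
As $M$ commutes with $\Lambda$, this gives $\|f^L\|_P^2=\e^\top M\Lambda M\e\leq(1+\eta)^2\|\e\|_2^2/\rho$. Finally, \eqref{outflow} implies $\|\bb\|_2\leq\|f^L\|_P/L\leq(1+\eta)\|\e\|_2/13\leq0.077\|\e\|_2$.

\subsection{Proof of Theorem \ref{thm-main}}
We need two lemmas, stated generally enough to cover tokens as well. The first compares the actual loads $\y^k$ with the loads $\vv^k$ that full payment would produce. The vector $\g$ is a loan that would prevent all shortfalls, and it exists only in the analysis.
\begin{lem}
\label{lem-compare}
Suppose that in rounds $k=1,\dots,L$, each node $i$ has installments $q_{ij}^k\geq0$, ships at most $q_{ij}^k$ to $j$, and ships $\min\{y_i^{k-1},\sum_jq_{ij}^k\}$ in total. Its load then changes by $a_i^k$ and becomes $y_i^k$. Define $\vv^0=\y^0$ and
\[
v_i^k=v_i^{k-1}-\sum_jq_{ij}^k+\sum_jq_{ji}^k+a_i^k.
\]
If $\g\geq\ze$ satisfies $v_i^{k-1}+g_i\geq\sum_jq_{ij}^k$ for all $i$ and $k$, then $\y^k\leq\vv^k+\g$ and $\one^\top\y^k=\one^\top\vv^k$ for all $k$.
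\end{lem}
\begin{proof}
Both sums change by $\one^\top\ba^k$ in round $k$. The inequality holds for $k=0$, and by induction
\[
y_i^k\leq\Big(y_i^{k-1}-\sum_jq_{ij}^k\Big)^++\sum_jq_{ji}^k+a_i^k\leq\Big(v_i^{k-1}+g_i-\sum_jq_{ij}^k\Big)^++\sum_jq_{ji}^k+a_i^k=v_i^k+g_i.\qedhere
\]
\end{proof}
This bound is one-sided, and the missing load could be concentrated on a few nodes. The second lemma handles this with two observations. A node cannot be more than about $\mu$ below the average. On the other hand, a node needs a loan only if its deviation or its installment is comparable to $\mu$. The parameter $\delta$ is zero for divisible load.
\begin{lem}
\label{lem-contract}
Let $\delta\geq0$ and $\mu\geq200\delta$. Suppose $\w,\y\geq-(\delta/2)\one$, $\h\geq\ze$, $\|\w-\mu\one\|_2\leq B$, and $\|\h\|_2\leq0.08B$. Define
\begin{equation}
\label{loan}
g_i=\left(h_i+3\delta-\min\{w_i,\mu\}\right)^+.
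\end{equation}
If $\y\leq\vv+\g$ and $\one^\top\y=\one^\top\vv$, then
\[
\|\y-\mu\one\|_2^2\leq\left(\|\vv-\mu\one\|_2+0.1B\right)^2+0.22B^2.
\]
\end{lem}
\begin{proof}
Let $c_i=h_i+|w_i-\mu|$, so that $\|\bc\|_2\leq1.08B$. Consider a node with $g_i>0$. Since $\min\{w_i,\mu\}\geq\mu-|w_i-\mu|$, we have $c_i>\mu-3\delta\geq197\delta$, and so $3.5\delta\leq c_i/56$. Together with $\min\{w_i,\mu\}\geq-\delta/2$, this gives
\[
g_i\leq h_i+3.5\delta\leq h_i+\frac{c_i}{56},\qquad\mu+\frac\delta2=(\mu-3\delta)+3.5\delta\leq\frac{57}{56}c_i.
\]
Nodes with $g_i=0$ contribute nothing to either of the following quantities, so
\begin{equation}
\label{loan-bounds}
\|\g\|_2\leq0.08B+\frac{1.08B}{56}\leq0.1B,\qquad\Big(\mu+\frac\delta2\Big)\one^\top\g\leq\frac{57}{56}\|\bc\|_2\|\g\|_2\leq0.11B^2.
\end{equation}
Now let $\uu=\vv+\g-\y$. Then $\uu\geq\ze$ and $\one^\top\uu=\one^\top\g$. Because $\y-\mu\one\geq-(\mu+\delta/2)\one$, we have
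\[
\|\vv+\g-\mu\one\|_2^2\geq\|\y-\mu\one\|_2^2+2\langle\uu,\y-\mu\one\rangle\geq\|\y-\mu\one\|_2^2-2\Big(\mu+\frac\delta2\Big)\one^\top\g.
\]
The claim follows from \eqref{loan-bounds} and the triangle inequality.
\end{proof}

We prove the theorem by induction on $m$, starting from $D(0)\leq B_0$. Let $\w=\x(2Lm)$, let $\mu$ be its average, and assume $\|\w-\mu\one\|_2\leq B$ for $B=B_m$. Let $\alpha_i$ be the sum of $|a_i(t)|$ over the $2L$ rounds of block $m$. By Assumption \ref{assum-load},
\[
\|\boldsymbol\alpha\|_2\leq2LG\leq0.0005B.
\]
Nothing is shipped in the planning rounds, so $D(t)\leq1.0005B$ during these rounds.

For the shipping rounds, we use Lemma \ref{lem-compare} with $\y^k=\x(2Lm+L+k)$, $q_{ij}^k=q_{ij}$, and the changes that actually occur. Since $\sum_j(q_{ij}-q_{ji})=(w_i-z_i^L)/L$, we have
\begin{equation}
\label{segment}
\left|v_i^k-\Big(1-\frac kL\Big)w_i-\frac kLz_i^L\right|\leq\alpha_i\qquad\text{for }k=0,\dots,L.
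\end{equation}
In particular, $v_i^k\geq\min\{w_i,\mu\}-|z_i^L-\mu|-\alpha_i$. Set $h_i=b_i+|z_i^L-\mu|+\alpha_i$, and define $\g$ by \eqref{loan} with $\delta=0$. Then $v_i^{k-1}+g_i\geq b_i$ for every $k$, so Lemma \ref{lem-compare} applies. Moreover, Lemma \ref{lem-plan} gives
\[
\|\h\|_2\leq(0.077+0.0003+0.0005)B\leq0.08B.
\]
As $\w,\y^k\geq\ze$, we can apply Lemma \ref{lem-contract}. The average of $\y^k$ minimizes $\|\y^k-c\one\|_2$ over $c$, and hence
\begin{equation}
\label{block-bound}
D(2Lm+L+k)^2\leq\|\y^k-\mu\one\|_2^2\leq\left(\|\vv^k-\mu\one\|_2+0.1B\right)^2+0.22B^2.
\end{equation}
By \eqref{segment} and Lemma \ref{lem-plan}, $\|\vv^k-\mu\one\|_2\leq1.0005B$ for every $k$, so $D(t)\leq2B$ throughout the block. For $k=L$, we have $\|\vv^L-\mu\one\|_2\leq0.0008B$, and the right side of \eqref{block-bound} is at most $0.231B^2$. Therefore, $D(2L(m+1))\leq B_m/2\leq B_{m+1}$, which completes the induction.

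\subsection{Proof of Theorem \ref{thm-cost}}
Let $\e_m=\x(2Lm)-\mu\one$. By \eqref{matrixM}, block $m$ plans the flow $\nabla M\e_m$. Let $\hat f_m$ be the flow that it actually ships, so that $\e_{m+1}=\e_m-\dv\hat f_m$. On each edge, $\hat f_m$ lies between zero and the planned flow. Therefore,
\[
\langle M\e_m,\dv\hat f_m\rangle=\langle\nabla M\e_m,\hat f_m\rangle_P\geq\|\hat f_m\|_P^2.
\]
Combining this with \eqref{thomson} and \eqref{matrixM}, we get
\[
\e_{m+1}^\top M\e_{m+1}\leq\e_m^\top M\e_m-2\|\hat f_m\|_P^2+(1+\eta)\|\hat f_m\|_P^2.
\]
Summing over $m$ gives
\begin{equation}
\label{sum-squares}
\sum_{m\geq0}\|\hat f_m\|_P^2\leq\frac{\e_0^\top M\e_0}{1-\eta}\leq\frac{1+\eta}{1-\eta}\OPT^2.
\end{equation}
Within one block each edge is used in one direction only, so the migration cost is at most $\sum_m\|\hat f_m\|_P$. Let $Z=\lceil\log_2\rho^{-1/2}\rceil$. By \eqref{sum-squares} and the Cauchy--Schwarz inequality, the blocks $m<Z$ contribute at most $1.001\sqrt Z\OPT$. By Lemma \ref{lem-plan} and Theorem \ref{thm-main}, the other blocks contribute at most
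\[
\sum_{m\geq Z}\frac{1+\eta}{\sqrt\rho}2^{-m}D(0)\leq2(1+\eta)D(0)\leq2(1+\eta)\OPT
\]
where the last step uses $\Lambda\preceq I$.

\subsection{Proof of Theorems \ref{thm-low-static} and \ref{thm-low-online}}
In all our constructions, we specify the weights $P_{ij}$ of the edges and put the remaining weight on the diagonal. Each diagonal entry is at least $1/2$, so $P$ is positive semidefinite. We estimate $\rho$ as the minimum of $\phi^\top\Lambda\phi/\min_c\|\phi-c\one\|_2^2$ over nonconstant $\phi$.

For Theorem \ref{thm-low-static}, we use the existence of cubic expanders \citep[see][]{HLW06}. That is, there are a constant $C$ and arbitrarily large $3$-regular graphs $H$ such that every function $\phi$ on $H$ with average $c$ satisfies $\sum_u(\phi_u-c)^2\leq C\sum_{\{u,v\}\in H}(\phi_u-\phi_v)^2$. Take such a graph with $N\geq\max\{k,12\}$ vertices, replace each edge by a path of $k$ edges, and give each new edge the weight $1/6$. Then $kN\leq n\leq3kN/2$.

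For $\phi\in\R^n$, let $S_{uv}$ be the sum of its squared increments along the path from $u$ to $v$, and let $S=\sum S_{uv}=6\phi^\top\Lambda\phi$. Let $c$ be the average of $\phi$ over the original vertices. Since $(\phi_u-\phi_v)^2\leq kS_{uv}$, we have $\sum_u(\phi_u-c)^2\leq CkS$. Each of the at most $2k$ nodes $i$ of this path satisfies $(\phi_i-c)^2\leq2(\phi_u-c)^2+2kS_{uv}$. Summing over all paths gives $\|\phi-c\one\|_2^2\leq(12C+4)k^2S$, so $\rho=\Omega(k^{-2})$. A tent function of slope one on a single path has $S\leq k$ and $\min_c\|\phi-c\one\|_2^2=\Omega(k^3)$, so $\rho=O(k^{-2})$.

Place all the load on one original vertex, and let $j=\lfloor\log_2(N/6)\rfloor$. At most $3k2^j\leq n/2$ nodes are within distance $kj$ of it. By \eqref{feasible}, half of the nodes are therefore empty for all $t\leq kj$, and $kj=\Omega(\rho^{-1/2}\log n)$. For a total load of one, we have $D(0)\leq1$ and $D(t)\geq1/\sqrt{2n}>\epsilon$ in these rounds. For $n^2$ tokens, the discrepancy is at least $n$. This proves Theorem \ref{thm-low-static}.

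For Theorem \ref{thm-low-online}, take the cycle with edge weights $1/4$, for which $\rho=\sin^2(\pi/n)\geq4/n^2$. In each round, add $G/\sqrt n$ to every node of a fixed arc of $n/2$ nodes. After $n/8$ rounds, the average load is $G\sqrt n/16$ and at least $n/4$ nodes are empty. Hence $D(n/8)\geq Gn/32\geq G/(16\sqrt\rho)$.

\subsection{Proof of Theorem \ref{thm-linear}}
Take two cliques of size $n/2$ with edge weights $1/(2n)$, and join them by one edge $\{u,v\}$ of weight $1/4$. Let $\s$ be $1$ on one clique and $-1$ on the other. Then $\s^\top\Lambda\s=1$, so $\rho\leq1/n$.

For any $\phi$, let $c_1,c_2$ be its averages over the cliques of $u$ and $v$, and let $V$ be the sum of its squared deviations from these averages. Then $4\phi^\top\Lambda\phi=V+(\phi_u-\phi_v)^2$, and
\[
(c_1-c_2)^2\leq3\left((c_1-\phi_u)^2+(\phi_u-\phi_v)^2+(\phi_v-c_2)^2\right)\leq12\phi^\top\Lambda\phi.
\]
Thus $\min_c\|\phi-c\one\|_2^2=V+n(c_1-c_2)^2/4\leq(4+3n)\phi^\top\Lambda\phi$, which gives $\rho\geq1/(4n)$.

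By linearity, the two trajectories from $\mu\one\pm\Delta\s$ sum to $2\mu\one$, and so have the same imbalance. Both are nonnegative, so no load exceeds $2\mu$. By \eqref{feasible}, the net flow across $\{u,v\}$ is at most $2\mu$ per round. For the trajectory from $\mu\one+\Delta\s$, it follows that
\[
\sqrt nD(t)\geq\langle\s,\x(t)\rangle\geq n\Delta-4\mu t.
\]
Since $\sqrt nD(0)=n\Delta$, halving the imbalance requires $t\geq n\Delta/(8\mu)$.

\subsection{Proof of Theorem \ref{thm-schedule}}
Fix $\ell\geq2$. The network consists of a core of $N=\ell^3$ nodes and two groups of nodes $u_1,\dots,u_\ell$ and $v_1,\dots,v_\ell$. Edges of weight $1/(8N)$ join all pairs of core nodes, and join each $u_k$ to each core node. Edges of weight $1/8$ join $u_k$ to $v_k$, and $v_k$ to $v_{k+1}$.

Let $c$ be the average of a vector $\phi$ over the core. The edges inside the core contribute $\frac18\sum_{i\in\text{core}}(\phi_i-c)^2$ to $\phi^\top\Lambda\phi$. The edges from $u_k$ to the core contribute at least $\frac18(\phi_{u_k}-c)^2$. Moreover, $(\phi_{v_k}-c)^2\leq2(\phi_{u_k}-c)^2+2(\phi_{v_k}-\phi_{u_k})^2$. Hence $\|\phi-c\one\|_2^2\leq24\phi^\top\Lambda\phi$, and $\rho\geq1/24$.

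Now let $\phi$ be zero on the core and $\phi_{u_k}=\phi_{v_k}=4k(k-1)$. Take $\x(0)=\one+\Lambda\phi$. Its entries are $0$ at $v_1,\dots,v_{\ell-1}$, $\ell$ at $v_\ell$, $1+k(k-1)/2$ at $u_k$, and $1-(\ell^3-\ell)/(6N)$ on the core. So $\x(0)$ is nonnegative with average one, and $D(0)\leq n$.

The flow $f^\ast=\nabla\phi$ vanishes on every edge $\{u_k,v_k\}$. Load can therefore reach $v_1$ only from $v_\ell$, along the path. For $t<\ell-1$, the node $v_1$ is empty and $D(t)\geq1>D(0)/(2n)$. Since $n=\ell^3+2\ell$, the theorem follows.

\subsection{Proof of Theorem \ref{thm-token}}
Consider one block. Let $\x,r$ and $\x',r'$ be the loads and rounding errors at its start and end. Let $\w=\x-\dv r$ and $\w'=\x'-\dv r'$. The rounding rule keeps $F$ and $r'$ antisymmetric, and $|r_{ij}|,|r'_{ij}|\leq1/2$. So $\w$ and $\w'$ have the same average $\mu$ as $\x$, and their entries are at least $-d/2$. We will show that $\|\w'-\mu\one\|_2\leq B/2$ for $B=\|\w-\mu\one\|_2$.

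Define $\vv^k$ as in Lemma \ref{lem-compare}, with $\vv^0=\x$. Because $F=f^L+r-r'$, we have
\[
\vv^0=\w+\dv r,\qquad\vv^L=\x-\dv F=\z^L+\dv r'.
\]
On each edge, the first $k$ installments sum to within one of $k|F_{ij}|/L$. Thus
\[
v_i^k\geq\Big(1-\frac kL\Big)v_i^0+\frac kLv_i^L-d\geq\min\{w_i,\mu\}-|z_i^L-\mu|-\frac{3d}2.
\]
Let $b_i=\sum_j(f_{ij}^L)^+/L$. Since $|F_{ij}-f_{ij}^L|\leq1$ and $L\geq2$, we also have
\[
\sum_jq_{ij}^k\leq\frac1L\sum_jF_{ij}^++d\leq b_i+\frac{3d}2.
\]
Set $h_i=b_i+|z_i^L-\mu|$, and define $\g$ by \eqref{loan} with $\delta=d$. The last two displays verify the hypothesis of Lemma \ref{lem-compare}. It yields $\x'\leq\vv^L+\g$, which is the same as $\w'\leq\z^L+\g$. Lemma \ref{lem-plan} gives $\|\h\|_2\leq0.08B$. Therefore, Lemma \ref{lem-contract} with $\y=\w'$ and $\vv=\z^L$ implies
\[
\|\w'-\mu\one\|_2^2\leq(\eta+0.1)^2B^2+0.22B^2\leq B^2/4.
\]
Initially $r=0$ and $\|\w-\mu\one\|_2\leq K\sqrt n$. After $m>\log_2(2K\sqrt n)$ blocks, we thus have $|w_i-\mu|<1/2$ and $|x_i-\mu|<(d+1)/2$ for all $i$. The discrepancy is an integer below $d+1$, so it is at most $d$.

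\subsection{Proof of Corollary \ref{cor-token}}
Let $k_0=\lceil\gamma^{-1}\ln(8Kn)\rceil$. The nodes first run \eqref{gossip} on $\w=\x(0)$ for $k_0$ rounds without shipping. By Lemma \ref{lem-gossip}, $|z_i^{k_0}-\mu|\leq1/4$ for all $i$. The same lemma shows that every entry of $p_{k_0}(P)$ is within $1/(4n)$ of $1/n$, and hence is nonzero. As $p_{k_0}$ has degree $k_0$, the diameter is at most $k_0$. A node raises a flag if $z_i^{k_0}\geq200d+1/4$, and the flags are forwarded for $k_0$ more rounds. All nodes then know whether a flag was raised.

If so, $\mu\geq200d$, and the nodes run Algorithm \ref{alg2}. Otherwise, $\mu<200d+1/2$. Each node then creates $200d$ dummy tokens, which are only counters, and runs Algorithm \ref{alg2} on the real and dummy tokens together. By the proof of Theorem \ref{thm-token}, each node ends with fewer than $\mu+200d+(d+1)/2\leq402d$ tokens. Its number of real tokens therefore lies in $[0,402d]$. In both cases, the number of rounds is $2k_0+O(L\log(Kn))=O(\rho^{-1/2}\log(Kn))$.

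\section{Conclusion}
We have shown that diffusion load balancing can run at the accelerated rate from any nonnegative initial load. Our algorithm plans a flow by blocked accelerated gossip, ships it in installments, and cancels the shortfalls. It takes $O(\rho^{-1/2}\log(1/\epsilon))$ rounds and keeps the imbalance at $O(\rho^{-1/2}G)$ under adversarial changes, and both bounds are optimal in the worst case. For tokens, it reaches discrepancy $O(d)$ in $O(\rho^{-1/2}\log(Kn))$ rounds. We have assumed a fixed synchronous network and a known lower bound on $\rho$, and have not optimized the constants. We do not know whether the factor $\sqrt{\log(2/\rho)}$ in the migration cost is necessary.

\appendix
\section{Revisiting SOS}
\label{app-sos}
Here we determine how much initial load the unmodified SOS needs in the static problem.

\subsection{The Algorithm}
Given a parameter $\theta\in[0,1)$, SOS \citep{MGS98} ships the flow $f(t)$ in round $t+1$, where
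\[
f(0)=\nabla\x(0),\qquad f(t)=\theta f(t-1)+(1+\theta)\nabla\x(t)\quad\text{for }t\geq1.
\]
Thus $\x(t+1)=\x(t)-\dv f(t)$, and SOS is feasible if $\sum_jf_{ij}(t)^+\leq x_i(t)$ for all $i$ and $t$.

\subsection{Theoretical Guarantees}
\begin{thm}
\label{thm-sos}
Under Assumption \ref{assum-P}, SOS with any $\theta\in[0,1)$ is feasible if the average load satisfies $\mu\geq(1+\sqrt2)D(0)$. In particular, a minimum initial load of $(1+\sqrt2)\sqrt n\Delta$ suffices.
\end{thm}
This removes the factor $\rho^{-1/2}$ from the bound of \citet{ABEK15}. By Theorem \ref{thm-linear}, the order $\sqrt n\Delta$ cannot be improved for optimally tuned SOS.

\subsection{Analysis}
We have $\x(t)=p_t(P)\x(0)$, where the polynomials now satisfy \eqref{poly} for $t\geq1$ with $p_0=1$ and $p_1(\lambda)=\lambda$. Fix an eigenvalue $\lambda\in[0,1)$, write $p_t=p_t(\lambda)$, and let $J_t=p_{t+1}^2-2\lambda p_{t+1}p_t+p_t^2$. Substituting $\lambda p_t=(p_{t+1}+\theta p_{t-1})/(1+\theta)$ gives
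\[
J_t-J_{t-1}=(p_{t+1}-p_{t-1})(p_{t+1}+p_{t-1}-2\lambda p_t)=-\frac{1-\theta}{1+\theta}(p_{t+1}-p_{t-1})^2\leq0.
\]
Hence $J_t\leq J_0=1-\lambda^2$. We can also write $J_t$ in two ways as a sum of squares:
\[
J_t=(p_{t+1}-\lambda p_t)^2+(1-\lambda^2)p_t^2=\frac{1+\lambda}2(p_{t+1}-p_t)^2+\frac{1-\lambda}2(p_{t+1}+p_t)^2.
\]
It follows that $|p_t|\leq1$ and $(p_{t+1}-p_t)^2\leq2(1-\lambda)$. The first bound gives $D(t)\leq D(0)$, and so $x_i(t)\geq\mu-D(0)$. Since $f(t)$ is of the form $\nabla\phi$, the second bound and the equality case of \eqref{thomson} give
\[
\|f(t)\|_P^2=(\x(t)-\x(t+1))^\top\Lambda^\dagger(\x(t)-\x(t+1))\leq2D(0)^2.
\]
By \eqref{outflow}, we conclude that $\sum_jf_{ij}(t)^+\leq\sqrt2D(0)\leq\mu-D(0)\leq x_i(t)$. The second claim of Theorem \ref{thm-sos} follows from $D(0)\leq\sqrt n\Delta$.

\end{document}
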